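# A SHARP SAMPLING THRESHOLD FOR TENSOR COMPLETION WITH A LEARNED $U_1$ NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The TC-U1 model completes a tensor by minimizing the $\ell_1$ norm of its core while learning the orthogonal transforms that define the core. We determine when this nonconvex model succeeds if all transforms are learned. Consider a tensor of order $h\ge3$ with $N=n^h$ entries, incoherent factors, and a Bernoulli–Gaussian core with about $k=n^\gamma$ nonzeros, where $2<\gamma<h$. We prove a sharp threshold at $\sqrt{kN}$ observed entries, with leading constant one. Below it, the transforms of every global minimizer collapse towards signed permutations, and the estimate is asymptotically no better than zero. Above it, they approach the true transforms, and almost all entries are recovered with vanishing error. If $h\ge4$ and $\gamma>2+h/3$, recovery above the threshold is exact.

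## 1 INTRODUCTION

Transform-based tensor completion usually assumes that a good transform is known. This assumption is doubtful for shuffled image collections and rapidly changing videos. Anonymous (2023) therefore proposed TC-U1, which learns some of the transforms from the observed entries. When all modes are learned, the model reads

$$\min_{\mathcal W,\ U_j^TU_j=I}\|\mathcal W\|_1\qquad\text{s.t. }\ \Psi_{\mathbb I}(\mathcal W\times_1U_1\cdots\times_hU_h)=\Psi_{\mathbb I}(\mathcal M),\tag{1}$$

where $\Psi_{\mathbb I}$ keeps the entries in the sampled set $\mathbb I$. The recovery theorem in that work assumes a dual certificate for the transform that the model returns. It leaves open whether the right transform is returned, and how many entries are needed.

Model (1) has two obvious feasible points. One is the true decomposition. The other uses identity transforms and takes the zero-filled data as its core. We prove that the comparison between these two points decides the outcome. The contributions are the following.

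- We find the asymptotic optimal value of (1) and describe all global minimizers on both sides of the threshold $\sqrt{kN}$ (Theorem 1).
- For high-order tensors in the stated sparsity range, we prove exact recovery at the same threshold (Theorem 2). No certificate, initialization or incoherence constraint on the learned transforms is assumed.
- We introduce a reflection argument that replaces a feasible core by a bounded one. It lets approximate dual certificates work for all transforms, including those without a restricted isometry property.

With known transforms, $k\,\mathrm{polylog}(n)$ entries suffice. Learning adds only $O(n^2)=o(k)$ parameters, yet it raises the sample size required by (1) by a polynomial factor.

## 2 RELATED WORKS

For a fixed incoherent transform, exact recovery by $\ell_1$ minimization is classical (Candès et al., 2006; Rudelson & Vershynin, 2008). Analogous results for slice-wise low rank appear in Lu et al. (2019) and Qin et al. (2022). Kong et al. (2021) and Zheng et al. (2024) learn the transform in the low-rank setting. Fixed-transform guarantees do not cover such models, because a learned transform depends on the sample.

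In dictionary learning, Gribonval & Schnass (2010), Wang et al. (2020) and, for Kronecker dictionaries, Shakeri et al. (2018) study identifiability by $\ell_1$ criteria from complete data. Gleichman & Eldar (2011) introduced blind compressed sensing and gave uniqueness conditions. Nguyen et al. (2018) learn a dictionary from incomplete samples by local descent, initialized with additional complete samples. These works do not locate a sampling threshold for global $\ell_1$ minimizers.

The closest scaling appears in low-rank completion. Yuan & Zhang (2016) show that the tensor nuclear norm recovers incoherent third-order tensors of multilinear rank $r$ from about $\sqrt r\,n^{3/2}+r^2n$ entries, up to logarithms. Yuan & Zhang (2017) improve the higher-order bounds by using incoherent atoms. Our tensors have full multilinear rank, so those bounds give no information here.

## 3 MAIN RESULTS

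Fix $h\ge3$, $2<\gamma<h$ and $\lambda>0$, and let $n\to\infty$. Put

$$N=n^h,\quad k=n^\gamma,\quad\rho=k/N,\quad\kappa=k/n,\quad p=\lambda\sqrt\rho,\quad c_0=\sqrt{2/\pi}.$$

Let $\mathcal M=\mathcal Z\times_1V_1\cdots\times_hV_h$, under the following assumptions.

- The $V_j$ are arbitrary orthogonal $n\times n$ matrices with entries at most $\log n/\sqrt n$ in magnitude. Cosine transforms with arbitrarily permuted rows are examples.
- The entries of $\mathcal Z$ are independent. Each is standard Gaussian with probability $\rho$ and zero otherwise.
- Each index belongs to $\mathbb I$ independently with probability $p$, independently of $\mathcal Z$. Thus $\mathbb E|\mathbb I|=\lambda\sqrt{kN}$.

For a minimizer of (1), write $\mathcal X=\mathcal W\times_1U_1\cdots\times_hU_h$.

**Theorem 1.** *There is $c=c(h,\gamma,\lambda)>0$ such that, with probability tending to one, every global minimizer of (1) has the following properties.*

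*(i) $\big|\|\mathcal W\|_1-\min(\lambda,1)c_0k\big|\le n^{-c}k$.*

*(ii) If $\lambda<1$, there are signed permutation matrices $\Sigma_j$ with $\|U_j\Sigma_j-I\|_F^2\le n^{1-c}$ for all $j$. Moreover, $\|\mathcal X-\mathcal M\|_F\ge(1-n^{-c})\|\mathcal M\|_F$.*

*(iii) If $\lambda>1$, there are signed permutation matrices $\Sigma_j$ with $\|U_j\Sigma_j-V_j\|_F^2\le n^{1-c}$ for all $j$. Moreover, all but $n^{-c}N$ entries of $\mathcal X-\mathcal M$ have magnitude at most $n^{-c}\sqrt\rho$.*

Here $\sqrt\rho$ is the root mean square size of an entry of $\mathcal M$.

**Theorem 2.** *Let $h\ge4$, $2+h/3<\gamma<h$ and $\lambda>1$. With probability tending to one, every global minimizer of (1) has $\mathcal X=\mathcal M$, and each $U_j$ equals $V_j$ up to the order and signs of its columns.*

Additional observations only shrink the feasible set, so Theorem 2 also holds at every larger sampling rate.

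**Notations.** We vectorize tensors and write $M=VZ$ and $X=UW$. Here $V=\bigotimes_jV_j$ and the *transform* $U=\bigotimes_jU_j$ have columns $v_s$ and $u_l$. Let $\mathbb S$ be the support of $Z$ and $\sigma=\operatorname{sgn}Z$. Let $P_{\mathbb A}$ denote a coordinate projection, $\Psi=P_{\mathbb I}$, and $\chi$ the indicator vector of $\mathbb I$. We write $\mathbb B=[-1,1]^N$, use $\circ$ for entrywise products, and let $\xi$ be a standard Gaussian variable.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\operatorname{dist}$ is Euclidean distance. The largest entry magnitude is $\|\cdot\|_\infty$. The off-diagonal part of a matrix $K$ is $K^\circ$. A slice fixes one index, a fibre fixes all but one, and $Z_{(j)}$ is the mode-$j$ unfolding.

We write $a\lesssim b$ or $a=\tilde O(b)$ for $a\le b(\log n)^C$. The symbol $\varepsilon$ denotes $n^{-c}$, where $c>0$ may decrease from line to line. *Whp* means with probability tending to one. *Wop* means with failure probability $O(n^{-C})$ for every $C$.

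## 4 PROBABILISTIC TOOLS

We use the convex distance inequality of Talagrand (1995) in the following form. Let $x$ have independent coordinates and let $\mathbb A$ be an event. Except with probability $e^{-t^2/4}/\Pr(\mathbb A)$, the realized $x$ admits a random element $x'$ of $\mathbb A$ with $\sum_i\Pr(x_i'\ne x_i)^2\le t^2$.

**Lemma 1.** *Each statement below fails with probability at most $Ce^{-t^2/4}$.*

*(i) Suppose each coordinate of $G(x)$ is bounded by $b$ and depends on at most $J$ variables, and each variable affects at most $J$ coordinates. If $\mathbb K$ is closed and convex with $\Pr(G\in\mathbb K)\ge1/2$, then $\operatorname{dist}(G,\mathbb K)\le2bJt$.*

*(ii) If $\Pr(Z\in\mathbb A)\ge1/2$ and $\log n\le t\le\sqrt k$, then $Z$ differs from some element of $\mathbb A$ in at most $5t\sqrt k$ coordinates.*

*Proof.* (i) We have $\mathbb E_{x'}G(x')\in\mathbb K$. Each coordinate of $G(x)-\mathbb E_{x'}G(x')$ is at most $2b\sum_i\Pr(x_i'\ne x_i)$ in magnitude, summed over the variables on which it depends. Apply Cauchy–Schwarz.

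(ii) By Chernoff's bound, we may assume that $Z$ and all elements of $\mathbb A$ have $k\pm t\sqrt k$ nonzeros. By Cauchy–Schwarz, some $Z'\in\mathbb A$ differs from $Z$ at no more than $t\sqrt{2k}$ points of $\mathbb S$. It then has at most $(2+\sqrt2)t\sqrt k$ nonzeros outside $\mathbb S$. □

Call a family *small* if it has an $N^{-10}$-net of size $\exp(\tilde O(n^2))$. Bounded Kronecker products form a small family. So do their images under polynomially Lipschitz maps, and unions of $e^{O(n)}$ such images.

**Lemma 2.** *Let $\zeta\in\mathbb R^N$ have independent centred coordinates with $|\zeta_\omega|\le1$ and variance at most $v$. Consider a small family of matrices $O$ with at most $N$ rows and $\|O\|\le1$. Wop, all its members satisfy*

$$\|O\zeta\|\lesssim\sqrt v\,\|O\|_F+n,\qquad\operatorname{dist}\big(O\zeta,\ (\sqrt v+\|O\|_\infty)(\log n)^2\,\mathbb B\big)\lesssim n.$$

*Proof.* For fixed $O$, the inequalities of Markov and Bernstein give $\|O\zeta\|\le2\sqrt v\|O\|_F$ and $\|O\zeta\|_\infty\le(\sqrt v+\|O\|_\infty)\log^2n$ with probability at least $1/2$. These conditions are convex in $\zeta$. Apply Lemma 1(i) with $t=\tilde O(n)$ and take a union bound over the net. □

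We often rescale before applying Lemma 2. In particular, it applies to $Z$ after truncation at $\log n$, which changes nothing wop.

**Lemma 3.** *Let $\tau$ be a fixed negative power of $n$. Let $z$ have independent symmetric coordinates with $\Pr(z_s\ne0)=\mathbb Ez_s^2=\rho$ and $|z_s|\le1/\tau$. Suppose the rows of $\Gamma\in\mathbb R^{N\times N}$ have norm at most one and $|\Gamma_{ls}z_s|\le a\le1$ always. Then whp*

$$\operatorname{dist}(\Gamma z,(a+\varepsilon)\mathbb B)\lesssim\rho\tau^{-8}\|\Gamma\|_F.$$

*Proof.* By Bernstein's inequality, the entries with $|\Gamma_{ls}|\le\tau^2$ contribute $\tilde O(\sqrt\rho+\tau)$ to every row. Row $l$ has $r_l\le\tau^{-4}$ other entries, and $\sum_lr_l\le\tau^{-4}\|\Gamma\|_F^2$. Their contribution has magnitude at most $r_l$. It exceeds $a$ only if two terms are nonzero, which has probability at most $\rho^2r_l^2$. The expected squared excess is therefore at most $\rho^2\sum_lr_l^4\le\rho^2\tau^{-16}\|\Gamma\|_F^2$. Apply Markov's inequality. □

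**Lemma 4.** *Whp the following statements hold.*

*(i) We have $\|Z\|_\infty\le\log n$, $|\|Z\|_1-c_0k|\le\varepsilon k$, $\|\Psi M\|_1\le(\lambda c_0+\varepsilon)k$ and $\|M\|_\infty+\|V\sigma\|_\infty\lesssim\sqrt\rho$. Each slice contains at most $2\kappa$ points of $\mathbb S$, and each fibre contains $\tilde O(\rho n+1)$. Also, $\|Z_{(j)}Z_{(j)}^T-\kappa I\|\le\varepsilon\kappa$.*

*(ii) If $\|y\|_1\le3\sqrt k\|y\|$, then $\frac13\sqrt p\|y\|\le\|\Psi Vy\|\le3\sqrt p\|y\|$. For every $g$, $\|P_{\mathbb S}V^Tg\|\lesssim\sqrt\rho\,(\|g\|+\|g\|_1/\sqrt k)$.*

*(iii) For every Kronecker product $K$ of $n\times n$ matrices and $z\in\{Z,\sigma\}$,*

$$\|P_{\mathbb S}K^\circ z\|\lesssim\rho\|K\|_F+n\|K\|,\qquad|\langle Z,K^\circ z\rangle|\lesssim n\sqrt\rho\|K\|_F+n^2\|K\|.$$

*(iv) For all $U$ and $y$, $\|\Psi Uy\|_1\lesssim\sqrt k\|y\|+\|y\|_1$. If $y$ is $2k$-sparse, then also $\|\Psi(U-V)y\|_1\lesssim\sqrt k\|(U-V)y\|+N^{-5}\|y\|$.*

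*Proof.* (i) Given $\mathbb S$, the variable $\|M\|_1$ has mean at most $c_0\sqrt{N|\mathbb S|}$ and, by the Gaussian Poincaré inequality, variance at most $N$. Given $M$, the variable $\|\Psi M\|_1$ has mean $p\|M\|_1$ and variance at most $p\|M\|^2$. This bounds $\|\Psi M\|_1$. The last assertion is the matrix Chernoff bound (Tropp, 2012) for the independent fibres, truncated at squared norm $\tilde O(\rho n+1)\le\varepsilon\kappa$. The rest follows from Gaussian tails and Bernstein's inequality.

(ii) We use Rudelson & Vershynin (2008); see also Foucart & Rauhut (2013, Ch. 12). Suppose an orthogonal matrix has entries $\tilde O(N^{-1/2})$, and its rows are kept independently with probability $q$, where $qN\ge n$. Then whp the kept rows, scaled by $q^{-1/2}$, preserve the norms of all $s$-sparse vectors within a factor of two, for some $s\gtrsim qN$. Apply this to $(V,p)$ and $(V^T,\rho)$. Split a general vector into blocks of $s$ entries in decreasing order of magnitude. The norms of all blocks after the first sum to at most $s^{-1/2}$ times its $\ell_1$ norm. Both claims follow, since $k\le\varepsilon pN$.

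(iii) Normalize $\|K\|=1$. We use the standard decoupling by a uniformly random index set $\mathbb J$. With $F=P_{\mathbb J}KP_{\mathbb J^c}z$ we have $K^\circ z=4\mathbb E_{\mathbb J}F$. Fix $\mathbb J$, and let $\tilde F$ be $F$ clipped at a suitable power of $\log n$. Lemma 2 gives $\|F\|\lesssim\sqrt\rho\|K\|_F+n$ and $\|F-\tilde F\|\lesssim n$, uniformly in $K$.

Now condition on $P_{\mathbb J^c}Z$. Apply Lemma 2 to the coordinates in $\mathbb J$, using $\operatorname{diag}\tilde F$ with the centred support indicators, and the row $F^T$ with $Z$. We obtain

$$\|P_{\mathbb S}\tilde F\|\lesssim\sqrt\rho\|F\|+n,\qquad|\langle Z,F\rangle|\lesssim n(\sqrt\rho\|K\|_F+n).$$

These bounds hold wop, and all quantities have polynomially bounded second moments. Hence the suprema over $K$ of the ratios of $\|P_{\mathbb S}F\|$ and $|\langle Z,F\rangle|$ to the claimed bounds have expectation $\tilde O(1)$. Average over $\mathbb J$ and apply Markov's inequality.

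(iv) For fixed $x$, Hoeffding's inequality gives $\|\Psi x\|_1\le(\lambda\sqrt k+t)\|x\|$ except with probability $e^{-2t^2}$. The pairs $(U,y)$ with $y$ a $2k$-sparse unit vector have an $N^{-10}$-net of size $\exp(\tilde O(k))$. This proves both claims for sparse $y$. The block decomposition gives the general case. □

## 5 REMOVING THE LARGE CORE ENTRIES

Our certificates satisfy their constraints only up to a Euclidean error. A feasible core might exploit this error through a few huge entries. Such entries carry little information, so we can cancel them against a representation of a vector close to $-Z$. For $x,y\in\mathbb R^d$, define

$$\mathsf c(x,y)=\sum_i\big[(x_i-y_i)^2+|y_i|\,\mathbf 1\{x_iy_i<0\}\big].$$

**Lemma 5.** *If $\mathbb A_1,\mathbb A_2$ have standard Gaussian measures $a_1,a_2>0$, then $\mathsf c(x,y)\le12\log(1/(a_1a_2))$ for some $x\in\mathbb A_1$ and $y\in\mathbb A_2$.*

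*Proof.* We follow the transportation method of Marton (1996) and Talagrand (1996). Let two laws on $\mathbb R$ have relative entropies $H_1,H_2$ with respect to the standard Gaussian, and put $H=H_1+H_2$. Couple them by their quantile functions. Talagrand's inequality bounds the quadratic transport distance of law $i$ from the Gaussian by $\sqrt{2H_i}$. Hence $\mathbb E(x-y)^2\le4H$.

If $H>1/16$, the second part of the cost has mean at most $\mathbb E|x-y|\le8H$. If $H\le1/16$, Pinsker's inequality gives, for $t>0$,

$$\Pr(x>0,\ y<-t)\le\big(\sqrt H-\Pr(-t<\xi<0)\big)_+\le\big(\sqrt H-\min(t,1)/3\big)_+.$$

Integrating and adding the symmetric case bounds that mean by $3H$. Thus $\mathbb E\,\mathsf c\le12H$ in dimension one.

In dimension $d$, couple the conditional laws one coordinate at a time. The chain rule for relative entropy gives the same bound. Apply it to the Gaussian law conditioned on $\mathbb A_1$ and on $\mathbb A_2$. □

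**Lemma 6.** *Fix $1\le L\le N$. Whp the following holds for every feasible $(U,W)$ with $\|W\|_1\le\|Z\|_1$. Suppose $W$ has $t$ entries of magnitude above $L$, and obtain $W'$ by setting them to zero. There are $W''$ with $\|W''\|_\infty\le2L$ and $f$ supported on $\mathbb S$ such that $\bar W=(W'+W'')/2$ satisfies*

$$\Psi U\bar W=\Psi V(Z+f),\qquad\|f\|^2\le C(n^2+t)\log n,\tag{2}$$

$$\tfrac12(\|W'\|_1+\|W''\|_1)\le\|W\|_1-Lt+\langle\sigma,f\rangle+C(n^2+t)\log n.\tag{3}$$

*Proof.* Condition on $\mathbb I$ and $\mathbb S$, so that $Z$ is standard Gaussian on $\mathbb R^{\mathbb S}$. A *label* consists of $U^0$ from an $N^{-10}$-net of transforms, $w^0$ from an $N^{-10}$-net of $t$-sparse vectors of norm at most $N$, and an integer $v\in[-N,0]$. For each $t$ there are at most $\exp(C(n^2+t)\log n)$ labels.

Given a label, let $\mathbb A$ be the set of $x\in\mathbb R^{\mathbb S}$ for which some $y$ satisfies

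$$\|y\|_\infty\le L,\qquad\|y\|_1\le\|x\|_1+v,\qquad\|\Psi(U^0(w^0+y)-Vx)\|\le N^{-8}.$$

Let $\mathbb A'$ consist of those $x\in\mathbb A$ with $\mathsf c(x,x^*)>u$ for all $x^*\in-\mathbb A$. The measure of $-\mathbb A$ is at least that of $\mathbb A'$, so Lemma 5 gives $\Pr(Z\in\mathbb A')\le e^{-u/24}$. Take $u=C'(n^2+t)\log n$. By a union bound, whp $Z$ lies in none of the sets $\mathbb A'$.

Now label $(U,W)$ by approximating $U$ and $W-W'$, with $v=\lceil\|W'\|_1-\|Z\|_1\rceil$. Then $Z\in\mathbb A$ with witness $W'$. Hence there is $Z^*$ with $\mathsf c(Z,Z^*)\le u$ and $-Z^*\in\mathbb A$. Call the witness of the latter $-W''$. Subtracting the two approximate equations cancels $w^0$ and gives

$$\|\Psi(U(W'+W'')-V(Z+Z^*))\|\le N^{-7}.$$

Since $U$ is orthogonal, the residual can be absorbed into $W''$. This proves (2) with $f=(Z^*-Z)/2$. Finally,

$$\|W''\|_1-\|W'\|_1\le\|Z^*\|_1-\|Z\|_1+2\le2\langle\sigma,f\rangle+2u+2.$$

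Together with $\|W'\|_1\le\|W\|_1-Lt$, this gives (3). □

If $L$ is a fixed positive power of $n$, then $t\le\varepsilon k$. In this case Lemma 6 gives

$$\|f\|\le\varepsilon\sqrt k,\qquad\tfrac12(\|W'\|_1+\|W''\|_1)\le\|W\|_1+\varepsilon k,\qquad\|\bar W\|\le C\sqrt{Lk}.\tag{4}$$

## 6 A DUAL CERTIFICATE FOR EVERY TRANSFORM

Fix a negative power $\tau$ of $n$ with $\tau^{100}\ge\max(\rho,n^2/k,1/n)$. Put $w_0=\min(1,\lambda c_0)$ and $w_1=\min(1,2w_0)$. For a transform $U$, define

$$b_\omega=\max_l|U_{\omega l}|,\qquad w_\omega=w_0b_\omega+w_1(1-b_\omega),$$

$$\Gamma=U^T\operatorname{diag}(w)V,\qquad\alpha_s=\max\big(\tau,\max_l|\Gamma_{ls}|\big).$$

Then $w_0\le w_\omega\le1$ and $b_\omega w_\omega\le w_0b_\omega(2-b_\omega)\le\lambda c_0$. Let $A$ and $B$ be the averages of $\alpha_s$ and $b_\omega$. They measure the alignment of $U$ with the true basis and with the coordinate basis. The two alignments compete.

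**Property 1.** *$A+B\le1+\varepsilon$.*

*Proof.* Obtain $\check U_j$ from $U_j$ by deleting the entries of magnitude above $\tau$. Write $\|\check U_j\|_F^2=(1-m_j)n$ and $\check U=\bigotimes_j\check U_j$. Cauchy–Schwarz gives $B\le\prod_j(\sqrt{m_j}+\tau)$.

Each column of $U-\check U$ has $\ell_1$ norm at most $h\tau^{-1}\sqrt{N/n}$. By incoherence, $\alpha_s\le\|\check U^T(w\circ v_s)\|+\varepsilon$. Therefore $A\le\|\check U\|_F/\sqrt N+\varepsilon=\prod_j\sqrt{1-m_j}+\varepsilon$. Finally, $\sqrt{m_1m_2}+\sqrt{(1-m_1)(1-m_2)}\le1$. □

**Lemma 7.** *For $0<\alpha\le1$ there is an odd function $g_\alpha$ with $|g_\alpha|\le1/\alpha$, $\mathbb Eg_\alpha(\xi)^2=1$ and $\mathbb E\,\xi g_\alpha(\xi)\ge c_0+(1-c_0)(1-\alpha)$.*

*Proof.* Put $x=|\xi|$, $u=1/\alpha$, $D_+(u)=\mathbb E(x^2-u^2)_+$ and $D_-(\ell)=\mathbb E(\ell^2-x^2)_+$. Since $D_+(1)=D_-(1)$, some $\ell\in(0,1]$ satisfies $D_-(\ell)=D_+(u)$. The function $g_\alpha(\xi)=\operatorname{sgn}(\xi)\min(u,\max(\ell,x))$ then has second moment one.

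The density of $x^2$ at $y$ is $e^{-y/2}$ times a decreasing function, so $D_+(u)\le2\Pr(x>u)$. Hence $(uD_+)'=D_+-2u^2\Pr(x>u)\le0$ for $u\ge1$. This gives $D_-(\ell)=D_+(u)\le\alpha D_\pm(1)$.

The ratio $\mathbb E(x-u)_+^2/D_+(u)$ is the mean of $|t-1|/(t+1)$ under the density proportional to $|t^2-1|e^{-u^2t^2/2}$ on $t>1$. It is therefore at most its value at $u=1$. The same substitution on $0<t<1$ shows that $\mathbb E(\ell-x)_+^2/D_-(\ell)$ is at most its value at $\ell=1$. Consequently $\mathbb E(\xi-g_\alpha(\xi))^2\le\alpha\,\mathbb E(x-1)^2=2\alpha(1-c_0)$, which is equivalent to the claim. □

For fixed $U$, set

$$z_s=g_{\alpha_s}(Z_s),\quad x=Vz/\sqrt\rho,\quad c_\tau=\mathbb E\,\xi\tanh(\xi/\tau)=c_0+O(\tau),\quad\psi(t)=\tanh(t/\tau)-c_\tau t.$$

The next lemma shows that $\tanh(x/\tau)$ behaves like its linear part in every fixed direction.

**Lemma 8.** *For each fixed $y$ with $\|y\|\le1$, the variable $F=\sqrt\rho\,\langle y,\psi(x)\rangle$ satisfies $|F|\le\tau$ wop.*

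*Proof.* The first three derivatives of $\psi$ are $O(\tau^{-3})$, and $\mathbb E\psi'(\xi)=\mathbb E\psi''(\xi)=0$. We use the Wasserstein central limit theorem (Chen et al., 2011): a variance-one sum of independent centred variables is within a constant times the sum of their third absolute moments of $\xi$. It gives $|\mathbb E\psi^{(i)}(x_\omega)|\lesssim\tau^{-4}k^{-1/2}$ for $i=1,2$.

For a fixed unit vector $y'$, the function $\langle y',\psi^{(i)}(x)\rangle$ is $O(\tau^{-3}\rho^{-1/2})$-Lipschitz in $z$. Apply Lemma 1(ii) with $t=\log n$ on both sides of its median, and recall that $|z_s|\le1/\tau$. Together with the bound on the mean, this gives wop

$$|\langle y',\psi^{(i)}(x)\rangle|\lesssim\tau^{-4}\sqrt N\,k^{-1/4}.$$

Take $y'$ proportional to $y\circ v_s$ and to $y\circ v_s\circ v_s$. Writing $\partial_s=\partial/\partial z_s$, we obtain wop

$$|\partial_sF|\lesssim\tau^{-4}k^{-1/4},\qquad|\partial_s^2F|\lesssim\tau^{-4}k^{-3/4}.$$

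Also, $|\partial_s^3F|\lesssim\tau^{-3}/k$ and $\|\nabla F\|\le C/\tau$ everywhere.

Let $\Delta_s$ be the oscillation of $F$ as $z_s$ ranges over $[-1/\tau,1/\tau]$. Taylor's formula gives $\Delta_s\lesssim\tau^{-1}|\partial_sF|+\tau^{-6}k^{-3/4}$. Hence wop $\max_s\Delta_s\le\tau^2$ and $\rho\sum_s\Delta_s^2\le\tau^4$. These quantities are always polynomially bounded.

By oddness, $\mathbb EF=0$. The Doob increments $d_s$ of $F$ satisfy $\mathbb E_{s-1}|d_s|^q\le2^q\rho\,\mathbb E_{s-1}\Delta_s^q$, where $\mathbb E_{s-1}$ conditions on the earlier coordinates. For $q\ge2$ and $a_s\ge0$, we use two martingale inequalities (Burkholder, 1973):

$$\mathbb E|F|^q\le C_q\Big[\mathbb E\Big(\sum_s\mathbb E_{s-1}d_s^2\Big)^{q/2}+\sum_s\mathbb E|d_s|^q\Big],\qquad\Big\|\sum_s\mathbb E_{s-1}a_s\Big\|_{L^{q/2}}\le C_q\Big\|\sum_sa_s\Big\|_{L^{q/2}}.$$

They give $\mathbb E|F|^q\le C_q\tau^{2q}$ for every fixed $q$. Markov's inequality finishes the proof. □

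**Lemma 9.** *Define $R(U)=c_0w_1(1-B)+w_0B+w_0(1-c_0)(1-A-B)$. Whp, every $U$ in a fixed $N^{-10}$-net of size $\exp(\tilde O(n^2))$ admits $G$ supported on $\mathbb I$ with*

$$\|G\|_\infty\le C,\qquad\operatorname{dist}(U^TG,(1+\varepsilon)\mathbb B)\le\varepsilon\sqrt k,\qquad\langle G,M\rangle\ge(R(U)-\varepsilon)k.\tag{5}$$

*Proof.* STEP 1. A CERTIFICATE WITH FULL SUPPORT. Fix $U$, and let

$$Y=c_0^{-1}\sqrt\rho\;w\circ\tanh(x/\tau).$$

Then $\|Y\|\le C\sqrt k$. Lemma 8, applied to all $w\circ u_l$ and $w\circ v_s$, shows that wop

$$\big\|U^TY-\tfrac{c_\tau}{c_0}\Gamma z\big\|_\infty+\big\|V^TY-\tfrac{c_\tau}{c_0}V^T(w\circ Vz)\big\|_\infty\le C\tau.$$

Since $|\Gamma_{ls}z_s|\le1$, Lemma 3 shows that whp $Y$ satisfies the second condition in (5).

Also, $\langle Y,M\rangle=(c_\tau/c_0)\langle w\circ Vz,VZ\rangle+O(\tau k)$. This bilinear form has a matrix of norm at most one, so its variance is $O(k)$. By Lemma 7, its mean is

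$$\rho\sum_{\omega,s}w_\omega V_{\omega s}^2\,\mathbb E\,\xi g_{\alpha_s}(\xi)\ \ge\ k\big[c_0(w_0B+w_1(1-B))+w_0(1-c_0)(1-A)\big]=kR(U).$$

Thus whp $Y$ satisfies the third condition as well.

STEP 2. UNIFORMITY IN THE TRANSFORM. Apply Lemma 1(ii), with $t=\tilde O(n)$, to the event in Step 1 intersected with $\{\|Z\|_\infty\le\log n\}$. Whp, for every $U$ in the net, $Z$ differs from a point of that event in $\tilde O(n\sqrt k)$ coordinates. Such a change moves $Z$ and $Y$ by at most

$$\tilde O\big(\tau^{-2}(n^2/k)^{1/4}\sqrt k\big)\le\varepsilon\sqrt k.$$

Hence the last two conditions in (5) hold for $Y$ throughout the net.

STEP 3. RESTRICTION TO THE OBSERVED ENTRIES. Condition on $Z$. Call $U_{\omega l}$ *large* if its magnitude exceeds $\tau$. Call two rows *neighbours* if they have large entries in a common column. Each row has at most $\tau^{-4}$ neighbours. Order the rows, and let $\eta_\omega$ indicate that no earlier neighbour of $\omega$ is observed. Define

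$$G=\chi\circ\eta\circ Y/p=Y-(1-\eta)\circ Y+\Xi,\qquad\Xi=(\chi-p)\circ\eta\circ Y/p.$$

Then $\|G\|_\infty\le C$. The coordinates of $\Xi$ are martingale differences. We have

$$\mathbb E\|(1-\eta)\circ Y\|^2\le Cp\tau^{-4}k,\qquad\mathbb E\langle\Xi,M\rangle^2\le Cpk.$$

By the martingale Bernstein inequality, the entries of $u_l$ that are not large contribute $\tilde O(\sqrt p+\tau)$ to $\langle u_l,\Xi\rangle$, for all $l$ wop. Among its large entries, at most one has $\chi_\omega\eta_\omega=1$. That entry contributes at most $b_\omega w_\omega/(\lambda c_0)\le1$, and the centring terms contribute $O(\sqrt\rho/\tau)$.

Let $\mathbb J$ be the set of columns with an observed large entry. We have shown that $|\langle u_l,\Xi\rangle|\le\mathbf 1\{l\in\mathbb J\}+\varepsilon$. Moreover, $\mathbb E\|P_{\mathbb J}U^TY\|^2\le Cp\tau^{-2}k$. Markov's inequality now gives (5) with probability at least $1/2$.

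The conditions in (5) are convex in $G$. Lemma 1(i), with $J=O(\tau^{-4})$, makes them uniform over the net at a Euclidean cost of $\tilde O(\tau^{-4}n)\le\varepsilon\sqrt k$. □

## 7 A DUAL CERTIFICATE NEAR THE TRUE TRANSFORM

Put $Q_j=U_j^TV_j$ and $Q=\bigotimes_jQ_j$, and let $\Lambda=Q-Q^\circ$. Signed permutations of the columns of $U_j$ can be absorbed into $W$. We choose them to maximize $\operatorname{tr}Q_j$.

The diagonal of $Q_j$ is then nonnegative, and its off-diagonal entries have magnitude at most $0.9$. Indeed, a larger entry would force the two corresponding diagonal entries below $0.44$, and a signed swap would increase the trace. Thus $0\le\Lambda\le I$ and $\|Q^\circ\|_\infty\le0.9$. Define

$$E=U-V,\quad E_j=U_j-V_j,\quad\Phi^2=\sum_j\|E_j\|_F^2,\quad\phi=\min(\Phi,1),\quad\theta=\sqrt\kappa\,\Phi.$$

Both $E$ and $Q-I$ telescope into $h$ Kronecker products. In particular, the matrices $E/\Phi$ form a small family, and Lemma 4(i) gives

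$$\|E\|\le C\phi,\qquad\|EZ\|+\sqrt\rho\|E\|_F+\|EP_{\mathbb S}\|_F\le C\theta.\tag{6}$$

Fix $c_1\in(0,1)$. Call $U$ *close* if it is aligned as above and $\Phi^2\le n^{1-c_1}$.

**Lemma 10.** *Whp, every close $U$ admits $G$ supported on $\mathbb I$ such that $U^TG=\Lambda\sigma+a+e$, where*

$$P_{\mathbb S}a=0,\qquad\|a\|_\infty\le0.95,\qquad\|e\|+\|P_{\mathbb S}V^TG-\sigma\|\lesssim n+\varepsilon\theta.\tag{7}$$

*If $\gamma>3$, then also*

$$|\langle G,EZ\rangle-\langle(\Lambda-I)\sigma,Z\rangle|\lesssim n\theta+\varepsilon\theta^2.\tag{8}$$

*Proof.* STEP 1. CONSTRUCTION. We use the golfing scheme of Gross (2011). Let $J$ be a large constant and $q=p/J$. We may assume that $\mathbb I$ contains independent samples $\mathbb I_1,\dots,\mathbb I_J$ of rate $q$. With $\Pi=VP_{\mathbb S}V^T$, define

$$y_1=V\sigma,\qquad\zeta_i=(q^{-1}P_{\mathbb I_i}-I)y_i,\qquad y_{i+1}=-\Pi\zeta_i.$$

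The entries and squared column norms of $\Pi$ are $\tilde O(\rho)$. Bernstein's inequality therefore gives $\|y_{i+1}\|_\infty\lesssim\sqrt p\|y_i\|_\infty$, and we may assume $\|y_{J+1}\|\le1$. Given $Z$ and the earlier samples, $\zeta_i$ has independent centred coordinates of size $\tilde O(1)$ and variance $\tilde O(p)$. With $\zeta=\sum_i\zeta_i$,

$$G_0:=\sum_iq^{-1}P_{\mathbb I_i}y_i=V\sigma+(I-\Pi)\zeta-y_{J+1}.$$

Choose a negative power $\tau$ of $n$ with $\tau^{100}\ge\max(\rho,n^{-c_1})$. Let $\mathbb D_j$ be the set of rows of $U_j$ with an entry of magnitude above $\tau$, and put $\mathbb D=\prod_j\mathbb D_j$. Since $|\mathbb D_j|\le4\Phi^2/\tau^2$,

$$\rho|\mathbb D|\le k\big(4\Phi^2/(n\tau^2)\big)^2\le\varepsilon\theta^2.$$

We take

$$G=P_{\mathbb D^c}G_0=V\sigma+H\zeta-P_{\mathbb D}V\sigma-P_{\mathbb D^c}y_{J+1},\qquad H=P_{\mathbb D^c}(I-\Pi).$$

The last two terms have total norm at most $\varepsilon\theta+1$, which is admissible in (7) and (8).

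STEP 2. THE TERM $V\sigma$. We have $U^TV\sigma=\Lambda\sigma+Q^\circ\sigma$. Lemma 4(iii), applied to the telescoping terms of $Q-I$, gives

$$\|P_{\mathbb S}Q^\circ\sigma\|\lesssim\sqrt\rho\,\theta+n,\qquad|\langle Z,Q^\circ\sigma\rangle|\lesssim n\theta+n^2\Phi.$$

Here $n\Phi\le\theta$ if $\gamma>3$, and $\langle V\sigma,EZ\rangle=\langle(Q-I)\sigma,Z\rangle$. Lemma 3, followed by Lemma 1(i) on a net of close transforms, gives $\operatorname{dist}(Q^\circ\sigma,(0.9+\varepsilon)\mathbb B)\lesssim\varepsilon\theta+n$.

STEP 3. THE TERM $H\zeta$. The entries of $U^TH$ are $\tilde O(\tau+\sqrt\rho)$. Since $P_{\mathbb S}V^T(I-\Pi)=0$, we have $\|P_{\mathbb S}V^TH\|_F\lesssim\sqrt{\rho|\mathbb D|}$. By (6), also $\|P_{\mathbb S}U^TH\|_F\lesssim\theta$. There are at most $2^{hn}$ choices of $\mathbb D$, so Lemma 2 applies conditionally to each $\zeta_i$. It gives

$$\operatorname{dist}(U^TH\zeta,\varepsilon\mathbb B)\lesssim n,\qquad\|P_{\mathbb S}U^TH\zeta\|+\|P_{\mathbb S}V^TH\zeta\|\lesssim\sqrt p\,\theta+n,\qquad|\langle H\zeta,EZ\rangle|\lesssim n\theta.$$

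The last bound uses the rows $(EZ/\theta)^TH$. Adding the estimates proves (7) and (8). □

## 8 THE PROOF OF THEOREM 1

*Proof.* (i) The two obvious feasible points and Lemma 4(i) give

$$\|W\|_1\le\min(\|Z\|_1,\|\Psi M\|_1)\le(\min(\lambda,1)c_0+\varepsilon)k.$$

Take $G$, $A$, $B$ and $R$ from a net point nearest to $U$. Then (5) also holds for $U$. Choose $L$ to be such a small positive power of $n$ that $\sqrt L$ times the distance in (5) is still at most $\varepsilon\sqrt k$. By (2), (4) and (5),

$$\langle G,M\rangle+\langle G,Vf\rangle=\langle U^TG,\bar W\rangle\le\|W\|_1+\varepsilon k.$$

Whp $|\mathbb I|\le2pN$, so Lemma 4(ii) gives $|\langle G,Vf\rangle|\le C\sqrt{pN}\sqrt p\,\|f\|\le\varepsilon k$. Therefore

$$c_0w_1(1-B)+w_0B+w_0(1-c_0)(1-A-B)\le\|W\|_1/k+\varepsilon\le\min(\lambda,1)c_0+\varepsilon.\tag{9}$$

Both $c_0w_1$ and $w_0$ are at least $\min(\lambda,1)c_0$. Property 1 now proves (i).

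We will use the following observation. Suppose the largest magnitudes in the rows of a Kronecker product of orthogonal matrices have average at least $1-\varepsilon$. This average is multiplicative, so the same holds for every factor. Entries above $0.9$ in magnitude occupy distinct rows and columns. Completing them to a matching shows that each factor is within squared Frobenius distance $\varepsilon n$ of a signed permutation. The same argument applies to columns.

(ii) If $\lambda<1$, then $w_0=\lambda c_0<c_0w_1$. Thus (9) forces $B\ge1-\varepsilon$, and the observation gives the first claim. After absorbing the signed permutations, Lemma 4(i) yields $\|(U-I)^TM\|\le\varepsilon\sqrt k$. Hence

$$|\langle X,M\rangle|\le\|W\|_1\|M\|_\infty+\varepsilon\sqrt k\,\|W\|\le\varepsilon k+\varepsilon\sqrt k\,\|X\|.$$

Expanding $\|X-M\|^2$ gives the second claim.

(iii) If $\lambda>1$, then $w_1=1$ and $w_0>c_0$. Thus (9) forces $B\le\varepsilon$ and $A\ge1-\varepsilon$. At the net point, $\|\Gamma-Q\|_F^2=\sum_\omega(1-w_\omega)^2\le NB$. The observation therefore applies to $Q$. This proves the first claim, and $U$ is close for a suitable $c_1$.

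Now take $G$ from Lemma 10, for which $\|e\|\le\varepsilon\sqrt k$. Apply (2) and (4) again with a sufficiently small power $L$. Then

$$\|Z\|_1-\varepsilon k\le\langle G,V(Z+f)\rangle=\langle\Lambda\sigma+a+e,\bar W\rangle\le\|Z\|_1-\tfrac1{40}\|P_{\mathbb S^c}W'\|_1+\varepsilon k.$$

So $\|P_{\mathbb S^c}W'\|_1\le\varepsilon k$. Obtain $W_2$ from $P_{\mathbb S^c}W'$ by deleting its $\lfloor k\rfloor$ largest entries, and put $W_1=W-W_2$. Then $W_1$ is $4k$-sparse and $\|W_2\|\le\varepsilon\sqrt k$. By Lemma 4(iv),

$$\|\Psi(UW_1-M)\|_1=\|\Psi UW_2\|_1\le\delta^2k$$

for a negative power $\delta\ge\rho^{1/4}$ of $n$. Thus at most $\delta pN/\lambda$ observed entries of $UW_1-M$ exceed $\delta\sqrt\rho$ in magnitude.

A fixed set of at least $2\delta N/\lambda$ indices contains so few observations with probability at most $e^{-c\delta pN}$. The possible vectors $UW_1$ have an $N^{-5}$-net of size $\exp(\tilde O(k))$, and $k\le\varepsilon\delta pN$. By a union bound, whp fewer than $2\delta N/\lambda$ entries of $UW_1-M$ exceed $2\delta\sqrt\rho$. Since $\|UW_2\|\le\varepsilon\sqrt{\rho N}$, the second claim follows. □

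## 9 THE PROOF OF THEOREM 2

In this section $h\ge4$ and $\gamma>2+h/3$. In particular $\gamma>3$, and

$$n^2/\kappa\le\varepsilon p.\tag{10}$$

Consider any close $U$, any $W$ and any $f$ supported on $\mathbb S$ with $\Psi UW=\Psi V(Z+f)$. Put $D=W-Z$ and $\beta=\|P_{\mathbb S^c}W\|_1$. Every $G$ supported on $\mathbb I$ satisfies

$$\langle G,\ UD+EZ-Vf\rangle=0.\tag{11}$$

Insert the certificate of Lemma 10. Since $\langle\Lambda\sigma+a,W\rangle\le\|W\|_1-\beta/20$, we obtain

$$\beta/20+\langle\sigma,f\rangle+\|Z\|_1-\|W\|_1\lesssim(n+\varepsilon\theta)(\theta+\|D\|+\|f\|).\tag{12}$$

The next two lemmas hold whp, simultaneously for all such triples. The first shows that a wrong transform creates coefficients outside $\mathbb S$.

**Lemma 11.** *$\theta^2\lesssim\phi\beta+\varepsilon\theta\|D\|+\theta\|f\|$.*

*Proof.* Assume $\Phi>0$ and, without loss of generality, $\|E_1\|_F^2\ge\Phi^2/h$. A prime denotes the Kronecker product over modes $2,\dots,h$. Define

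$$Y=(U_1Q_1^\circ\otimes V')Z,\qquad\text{so that}\qquad U^TY=(Q_1^\circ\otimes Q')Z.$$

We have $\|Q_1^\circ\|\le2\phi$ and $\|Y\|\le C\theta$. The nonnegative diagonal of $Q_1$ gives $\frac12\|E_1\|_F^2\le\|Q_1^\circ\|_F^2\le\|E_1\|_F^2$. Also, $n\phi\le\varepsilon\theta$ by (10).

STEP 1. CORRELATION WITH $EZ$. Split $E=E_1\otimes V'+U_1\otimes(U'-V')$. Then

$$\langle Y,EZ\rangle=\operatorname{tr}\big((Q_1^\circ)^T(I-Q_1)Z_{(1)}Z_{(1)}^T\big)+\langle Z,(Q_1^\circ\otimes(Q'-I))Z\rangle.$$

By Lemma 4(i), the first term is $-\kappa\|Q_1^\circ\|_F^2+O(\varepsilon\theta^2)$. The matrix in the second term telescopes into Kronecker products with zero diagonal. Each has spectral norm at most $\Phi^2$ and Frobenius norm at most $\Phi^2n^{(h-2)/2}$. Lemma 4(iii) bounds that term by $\tilde O((\sqrt k+n^2)\Phi^2)\le\varepsilon\theta^2$. Hence $\langle Y,EZ\rangle\le-\theta^2/(3h)$.

STEP 2. CORRELATION WITH $UD$. Lemma 4(iii) gives $\|P_{\mathbb S}U^TY\|\le\varepsilon\theta$. Lemma 2 shows that $U^TY$ is within distance $\varepsilon\theta$ of $\tilde O(\phi)\mathbb B$. Therefore $|\langle Y,UD\rangle|\lesssim\phi\beta+\varepsilon\theta\|D\|$.

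STEP 3. SAMPLING. The entries of $U_1Q_1^\circ\otimes V'$ are $\tilde O(\phi n^{-(h-1)/2})$, which is at most $\phi\sqrt\rho$. By Lemma 2, clipping $Y$ at $\phi\sqrt\rho\log^Cn$ produces $\tilde Y$ with $\|Y-\tilde Y\|\le\varepsilon\theta$. Set

$$G=\Psi\tilde Y/p=\tilde Y+\Xi,\qquad\Xi=H(\chi-p),\qquad H=\operatorname{diag}(\tilde Y)/p.$$

We have $\|H\|\lesssim\phi$. Incoherence and (6) give $\|P_{\mathbb S}V^TH\|_F+\|P_{\mathbb S}U^TH\|_F\lesssim\theta$. Given $Z$, the matrices $H/\phi$ form a small family. Lemma 2 with $v=p$ therefore yields

$$\|P_{\mathbb S}V^T\Xi\|+\|P_{\mathbb S}U^T\Xi\|+\operatorname{dist}(U^T\Xi,\tilde O(\phi)\mathbb B)\le\varepsilon\theta,\qquad|\langle\Xi,EZ\rangle|\lesssim n\phi\theta\le\varepsilon\theta^2.$$

Thus $\langle G,EZ\rangle\le-\theta^2/(4h)$, the bound of Step 2 holds for $G$, and $|\langle G,Vf\rangle|\le C\theta\|f\|$. Substitute these into (11). □

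**Lemma 12.** *(i) If $\|W\|_\infty\le2\log^2n$ and $\|W\|_1\le Ck$, then $\|D\|\lesssim\theta+\sqrt\beta+\|f\|+1$.*

*(ii) If $f=0$, $\|W\|_1\le\|Z\|_1$ and $\Phi\le\varepsilon\sqrt p$, then $\|D\|\le C\theta$.*

*Proof.* (i) Let $y$ be supported on $\mathbb S$ and put $g=\Psi Vy$. Since $\|g\|^2\le\|y\|\,\|P_{\mathbb S}V^Tg\|$, Lemma 4(ii) gives $p\|y\|\lesssim p^{3/2}\|y\|+p\|g\|_1/\sqrt k$. Hence $\|y\|\lesssim\|\Psi Vy\|_1/\sqrt k$.

Write $D_{\mathbb S}=P_{\mathbb S}D$. The constraint reads

$$\Psi V(D_{\mathbb S}-f)=-\Psi E(Z+D_{\mathbb S})-\Psi UP_{\mathbb S^c}W.$$

We have $\|P_{\mathbb S^c}W\|+\beta/\sqrt k\lesssim\sqrt\beta$. Lemma 4(iv) therefore gives

$$\|D\|\lesssim\|f\|+\theta+\sqrt\beta+1+\|ED_{\mathbb S}\|.\tag{13}$$

It remains to bound $\|ED_{\mathbb S}\|\le\sum_j\|D_{\mathbb S}\times_jE_j\|$. Let $\eta$ be a negative power of $\log n$. At most $\Phi^2/\eta^2$ columns of $E_j$ have norm above $\eta$. Their slices contain at most $2\theta^2/\eta^2$ points of $\mathbb S$, so these columns contribute $\tilde O(\theta/\eta)$.

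Let $\check E_j$ keep the remaining columns. Call a mode-$j$ fibre *bad* if the submatrix of $\check E_j$ selected by its support has norm above $\eta\sqrt{\log n}$. For a fixed $\check E_j$, the matrix Chernoff bound shows that fibres are bad independently, each with probability at most $1/N$. The probability of at least $r$ bad fibres is at most $n^{-r}$. By a net argument, after doubling the threshold, whp every $\check E_j$ has $\tilde O(n^2)$ bad fibres.

The squared contribution of the bad fibres is $\tilde O(n^2(\rho n+1)\Phi^2)$. This is $\tilde O(\theta^2)$, because $h\ge4$ and $\gamma>3$. Consequently

$$\|ED_{\mathbb S}\|\le2h\eta\sqrt{\log n}\,\|D\|+\tilde O(\theta/\eta).$$

Choose $\eta$ small enough to absorb the first term into the left side of (13).

(ii) The $\ell_1$ inequality gives $\|D\|_1\le2\|D_{\mathbb S}\|_1\le3\sqrt k\|D\|$. Lemma 4(ii) then gives

$$\tfrac13\sqrt p\|D\|\le\|\Psi VD\|\le\|\Psi EZ\|+C\Phi\|D\|.$$

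It suffices to prove $\|\Psi EZ\|\le C\sqrt p\,\theta$. Up to a vector of norm $C\Phi\theta$, $EZ$ equals $\sum_jM\times_j(E_jV_j^T)$.

The mode-$j$ fibres $m$ of $M$ satisfy $\sum_mmm^T\preceq2\kappa I$ and $\|m\|^2\lesssim\rho n\le\varepsilon p\kappa$. For each $i$, restrict this sum to the fibres whose $i$-th entry is observed. By the matrix Chernoff bound, whp all restricted sums have norm at most $4p\kappa$. Hence $\|\Psi(M\times_jK)\|^2\le4p\kappa\|K\|_F^2$ for every matrix $K$, which proves the claim. □

*Proof of Theorem 2.* Let $(U,W)$ be a global minimizer. By Theorem 1(iii), we may take $U$ to be close.

STEP 1. BOUNDING THE TRANSFORM ERROR. Apply Lemma 6 with $L=\log^2n$. Let $\bar D$ and $\bar\beta$ correspond to $\bar W$, and put

$$T^2=\theta^2+\bar\beta+t+n^2.$$

Since $t\le\|Z\|_1/L$, we have $\|\bar W\|_1\le Ck$. By (2) and Lemma 12(i), $\|f\|+\|\bar D\|\lesssim T$.

In (3), the term $Lt$ dominates $Ct\log n$. Combining (3) with (12) therefore gives

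$$\bar\beta+t\lesssim nT+\varepsilon T^2.$$

Lemma 11 and (2) give $\theta^2\lesssim\bar\beta+t+n^2+\varepsilon T^2$. Together these imply $T^2\lesssim nT+\varepsilon T^2$. Hence $\theta\le T\lesssim n$, and (10) yields $\Phi\le\varepsilon\sqrt p$.

STEP 2. EXACTNESS. Return to the original core $W$, with $f=0$. Lemma 12(ii) gives $\|D\|\le C\theta$. Since $\theta\lesssim n$, inequality (12) gives $\beta\lesssim n\theta$. By Lemma 11,

$$\theta^2\lesssim\Phi n\theta+\varepsilon\theta^2=(n/\sqrt\kappa+\varepsilon)\,\theta^2.$$

The coefficient on the right is polynomially small, so $\theta=0$. Thus $U=V$ and $D=0$. □

## 10 CONCLUSION

For random sparse cores, the fully learned TC-U1 model changes from collapse to recovery when the sampling rate crosses the square root of the core density. At that point the true core becomes cheaper than the zero-filled data. For $h=3$, and for $\gamma\le2+h/3$, we have proved recovery above the threshold only in the approximate sense of Theorem 1(iii). Our results concern global minimizers with all modes learned, and they do not show that a particular solver reaches them.
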